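# Noisy Fixed-Point Iterations Are Exactly Minimax Optimal for Contractions

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately the fixed point of a $\tau$-contraction can be computed from evaluations corrupted by Gaussian noise and by arbitrary errors of bounded mean square. This is the setting in which Cyffers, Bellet and Basu (2023) analyze differentially private optimization. We give explicit step sizes for which the error of their iteration is bounded by a scalar recursion. When the whole operator is evaluated at each step, we prove that this recursion is the exact dimension-free minimax risk over all randomized algorithms, at every horizon and every noise level. With random block updates, the iteration is exactly optimal in the absence of noise and errors. In all other cases, its number of steps is optimal up to a factor $\min\{1/\tau,20\}$ and rounding. We deduce sharper privacy-utility trade-offs.

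## 1 Introduction

Many algorithms for learning under Differential Privacy (DP) repeatedly apply a data-dependent operator and add Gaussian noise to the result. Cyffers et al. (2023) showed that private versions of gradient descent, coordinate descent and ADMM all fit one block-wise iteration of this kind. Their main theorem bounds its mean squared error for a contractive operator. They note that the bound is not tight, which leaves open how good the iteration is and whether another method could make better use of the same evaluations.

In this work, we answer both questions. The answer is simplest when there are no blocks and no errors besides the noise. Let $\tau$ be the contraction factor, $v$ the total variance of the noise, and $r_0$ a bound on the initial squared distance. The smallest mean squared error that can be guaranteed in all dimensions after $k$ evaluations is exactly $r_k$, where

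$$
r_{k+1}=\begin{cases}\tau^2r_k+v&\text{if }\tau(1-\tau)r_k\ge v,\\[2pt] \big(1/r_k+(1-\tau)^2/v\big)^{-1}&\text{otherwise.}\end{cases}
$$

One run of the noisy iteration attains this value for all $k$ at once. Momentum, anchoring, mini-batching and nonlinear estimators therefore cannot improve the worst case, even by a constant factor. The exact result extends to adversarial errors, and we obtain nearly matching bounds for block updates.

The main difficulty is the lower bound. Two obstructions are classical: an operator can reveal its hidden directions one at a time, and noise limits the accuracy of any estimate. Adding the two resulting bounds can underestimate $r_k$ by an unbounded factor. We construct a nonlinear contraction, made of clipped reflections, on which the two obstructions compound at every step.

## 2 Related Work

**Noisy fixed-point iterations.** The theorem of Cyffers et al. (2023) builds on Combettes and Pesquet (2019), who obtain the noiseless rate $1-q(1-\tau^2)$ when blocks are active with probability $q$. For unbiased noise and full evaluations, Bravo and Contreras (2024) reach distance $\epsilon$ with $O(\epsilon^{-2}(1-\tau)^{-3})$ evaluations in normed spaces. The closest result to ours is due to Shehu (2026), who obtains

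$$O\big(v\epsilon^{-2}(1-\tau)^{-2}+(1-\tau)^{-1}\ln(\sqrt{r_0}/\epsilon)\big)$$

evaluations in Hilbert spaces using growing batches. That work shows that the first term is necessary for all algorithms, and the second for anchored iterations. These bounds hold up to constant factors and cover neither blocks nor biased errors.

**Exact complexity.** Without noise, Park and Ryu (2022) found the exact optimal rate for the residual. Jang and Ryu (2026) show that deterministic methods cannot improve the factor $\tau^k$ for the distance, even with access to derivatives. For stochastic gradient descent, Nguyen et al. (2019) choose step sizes by minimizing an error recursion, as we do, and Stich (2019) analyzes a constant phase followed by a decreasing one. Grimmer and Shen (2026) find exactly optimal schedules for smooth convex problems, where optimality is among step-size schedules. Our upper bound uses standard arguments from this literature. Our contribution is to match it against all algorithms.

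**Lower-bound techniques.** Chain constructions go back to Nemirovsky and Yudin (1983). We borrow from Woodworth and Srebro (2016) and Carmon et al. (2020) the idea of hiding a chain with flat regions in a random subspace. We also use the Gaussian conditioning argument of Bolthausen (2014). Optimal errors given by a scalar recursion appear in a different model, high-dimensional estimation by first-order methods, in Celentano et al. (2020). To our knowledge, the construction in Appendix B is new.

## 3 Background

In this section, we recall the iteration and its known guarantee, and we define the class of algorithms against which it is compared.

### 3.1 Noisy Fixed-Point Iteration

The Euclidean space $\mathbb R^p$ is split into $B$ blocks of dimensions $p_1,\dots,p_B$. Let $R:\mathbb R^p\to\mathbb R^p$ be $\tau$-Lipschitz with $\tau\in(0,1)$, and let $u^*$ be its fixed point. We place the origin at the starting point and assume $\|u^*\|^2\le D$. From $u_0=0$, the iteration is

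$$
u_{k+1,b}=u_{k,b}+\rho_{k,b}\lambda_k\big(R_b(u_k)+e_{k,b}+\eta_{k+1,b}-u_{k,b}\big).\tag{1}
$$

The masks $\rho_k\in\{0,1\}^B$ are i.i.d. with $\mathbb P(\rho_{k,b}=1)=q\in(0,1]$. The noise is $\eta_{k+1}\sim\mathcal N(0,\sigma^2I_p)$. The error $e_k$ satisfies $\mathbb E\|e_k\|^2\le\zeta^2$ and may depend on $R$, on $u_k$, on the past and on private randomness. The variables $\rho_k$ and $\eta_{k+1}$ are independent of each other and of everything before them, including $e_k$. We write

$$\mu=1-\tau,\qquad v=p\sigma^2,\qquad r_\infty=\zeta^2/\mu^2 .$$

Theorem 1 of Cyffers et al. (2023) states that, if $\sigma^2>\mu$, some constant step size gives

$$
\mathbb E\|u_N-u^*\|^2\le\Big(1-\frac{q^2\mu}{8}\Big)^{N-1}D+8\Big(\frac{\sqrt v+\zeta}{\sqrt q\,\mu}+\frac{v+\zeta^2}{q^3\mu^3}\Big).\tag{2}
$$

### 3.2 Minimax Risk

An *algorithm* queries points $u_0,\dots,u_{N-1}\in\mathbb R^p$ and returns $u_N$. After query $k$, it observes $\rho_k$ and the active blocks of $R(u_k)+e_k+\eta_{k+1}$. Each $u_k$ may be any measurable function of the earlier observations and of a random seed. All parameters are known to the algorithm.

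An *instance* consists of an operator $R$ and a rule generating the errors, as in Section 3.1. The *risk* of an algorithm is the supremum of $\mathbb E\|u_N-u^*\|^2$ over instances. The *minimax risk* $M_N$ is the infimum of the risk over algorithms.

### 3.3 Differential Privacy

An algorithm satisfies $(\alpha,\varepsilon)$-Rényi DP (RDP) if its output laws on neighboring datasets have Rényi divergence of order $\alpha$ at most $\varepsilon$. Suppose that changing one data item moves $R(u)$ by at most $\Delta$, for every $u$. Then $N$ adaptive evaluations with noise $\mathcal N(0,\sigma^2I_p)$ satisfy $(\alpha,N\alpha\Delta^2/(2\sigma^2))$-RDP (Mironov, 2017).

## 4 Optimal Utility of the Noisy Fixed-Point Iteration

In this section, we define the step sizes and state our main result. We assume $D>r_\infty$, since otherwise the starting point already has squared error at most $r_\infty$.

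### 4.1 Step Sizes

One full update with step size $\lambda$ turns a mean squared error $r$ into at most

$$F_\lambda(r)=\big((1-\lambda\mu)\sqrt r+\lambda\zeta\big)^2+\lambda^2v .$$

Let $\Phi(r)=\min_{\lambda\in[0,1]}F_\lambda(r)$. For $r>r_\infty$, put $\varphi=\mu\sqrt r-\zeta>0$, so that $F_\lambda(r)=(\sqrt r-\lambda\varphi)^2+\lambda^2v$. The minimizer and the minimum are

$$
\lambda^*(r)=\min\Big\{1,\frac{\varphi\sqrt r}{\varphi^2+v}\Big\},\qquad
\Phi(r)=\begin{cases}(\tau\sqrt r+\zeta)^2+v&\text{if }\varphi\,(\tau\sqrt r+\zeta)\ge v,\\[3pt] \dfrac{rv}{\varphi^2+v}&\text{if }\varphi\,(\tau\sqrt r+\zeta)\le v.\end{cases}\tag{3}
$$

Starting from $r_0=U_0=D$, we define

$$
r_{k+1}=\Phi(r_k),\qquad U_{k+1}=(1-q)U_k+q\Phi(U_k),\qquad L_N=\sum_{n=0}^N\binom Nn q^n(1-q)^{N-n}r_n .
$$

### 4.2 Utility Analysis

**Theorem 1 (Minimax utility of noisy fixed-point iterations).** *Let $N\ge1$.*

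*(a) In every dimension, iteration (1) with $\lambda_k=\lambda^*(U_k)$ satisfies $\mathbb E\|u_N-u^*\|^2\le U_N$.*

*(b) Let $\kappa\in(0,1)$. If every block has dimension at least*
$$p_0=\frac{2268\,N^4D^2}{\kappa^3\mu^2r_N^2},$$
*then $M_N\ge(1-\kappa)^5L_N$.*

*(c) If $q=1$, or if $v=\zeta=0$, then $L_N=U_N$. In all cases, $U_{N'}\le L_N\le U_N$ with $N'=\min\{\lceil N/\tau\rceil,20N\}$.*

*In particular, for $q=B=1$ and any fixed $\tau,D,v,\zeta,N$,*
$$\sup_pM_N=\lim_{p\to\infty}M_N=r_N .$$

*Sketch of proof.* Part (a) follows from a one-step inequality, and part (c) from a comparison of the recursions (Appendix A). For part (b), we build an operator and an error rule in dimension $O(N)$. As long as the queries stay close to the span of the earlier answers, the span of the first $k$ answers stays at distance about $\sqrt{r_k}$ or more from the fixed point (Appendix B). A Gaussian embedding forces every algorithm to behave in this way (Appendix C). $\square$

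The step sizes do not depend on the horizon, and no lower bound on $\sigma$ is needed. The next result puts the guarantee in closed form.

**Corollary 2 (Explicit rates).** *For all $N\ge1$,*

$$
U_N\le\frac{\zeta^2}{\mu^2}+\min\Big\{(1-q\mu)^ND+\frac v\mu,\ \ (1-q\mu)^{N/2}D+\frac{8v}{q\mu^2N}\Big\}.\tag{4}
$$

*If $\zeta=0<v$, then both $NU_N$ and $NL_N$ converge to $v/(q\mu^2)$.*

The first bound in (4) improves each term of (2). The second shows that the contribution of the Gaussian noise vanishes as $N$ grows.

**Remark 1 (Comparison with the classical obstructions).** Let $\zeta=0<v$, and let $m$ be the first index with $r_m\le v/(\tau\mu)$. Then

$$
r_N=\tau^{2N}D+\frac{1-\tau^{2N}}{1-\tau^2}\,v\quad(N\le m),\qquad r_N=\Big(\frac1{r_m}+\frac{(N-m)\mu^2}{v}\Big)^{-1}\quad(N\ge m).
$$

The noiseless and statistical lower bounds are at most $\tau^{2N}D$ and $v/(\mu^2N)$. Fix $\tau$ and $v$, let $D\to\infty$, and take $N=m+\lceil\sqrt m\rceil$. Since $\max\{v,\tau^{2m}D\}\le r_m\le v/(\tau\mu)$, the sum of these two bounds is $O(1/m)$, while $r_N$ has order $1/\sqrt m$. They therefore do not determine the risk even up to a constant.

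**Remark 2 (Dimension).** When $v>0$, dropping $\zeta$ and minimizing over all real $\lambda$ gives

$$\Phi(r)\ge(1/r+\mu^2/v)^{-1}.\tag{5}$$

Hence $D/r_N\le1+N\mu^2D/v$, and $p_0$ is polynomial in $N$, $1/\kappa$, $1/\mu$ and $D/v$.

## 5 Consequences for Block Selection and Privacy

### 5.1 Choosing the Blocks

One may hope to do better by selecting blocks cyclically or greedily. Suppose that the algorithm chooses each mask itself, based on its earlier observations. Let $n_b$ be the number of rounds in which block $b$ is active. We define the *cost* as $\sum_b(p_b/p)n_b$, so that one full evaluation costs one unit.

**Theorem 3 (Arbitrary block selection).** *Let $K\le N$ be an integer, and assume the dimension condition of Theorem 1(b). Every $N$-round algorithm whose expected cost is at most $K$ on every instance has risk at least $(1-\kappa)^5r_K$.*

The proof is in Appendix C.2. Since $K$ full updates achieve $r_K$, this is the exact dimension-free minimax risk at cost $K$.

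### 5.2 Privacy-Utility Trade-off

**Corollary 4.** *Let $R$ have sensitivity $\Delta>0$, let $e_k=0$, and set $\sigma^2=N\alpha\Delta^2/(2\varepsilon)$ and $V=p\alpha\Delta^2/(2\varepsilon)$. With the step sizes of Theorem 1, iteration (1) is $(\alpha,\varepsilon)$-RDP and satisfies*

$$
\mathbb E\|u_N-u^*\|^2\le\frac{9V}{q\mu^2}\qquad\text{whenever } N\ge\max\Big\{1,\frac2{q\mu}\ln\frac{q\mu^2D}{V}\Big\}.
$$

*If $q=1$, the dimension-free minimax risk at this noise level is at least $(1/D+\mu^2/V)^{-1}$ for every $N$, with equality when $N\ge\tau\mu D/V$.*

*Proof.* Privacy follows from Section 3.3. The first bound is (4) with $v=NV$. The last claim follows by applying (5) $N$ times. By (3), each application is an equality when $\tau\mu D\le v$. $\square$

With the same calibration, (2) leaves an error of order $\sqrt{NV}/(\sqrt q\mu)+NV/(q\mu)^3$. Corollary 4 removes the square-root term and divides the other one by $N/(q^2\mu)$. Its lower bound concerns algorithms that access the data through these noisy evaluations, and does not apply to arbitrary private mechanisms.

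## 6 Conclusion

We have shown that the noisy fixed-point iteration with full updates attains the exact dimension-free minimax risk for contractions, under both Gaussian noise and adversarial errors. With random blocks, it loses at most a factor $\min\{1/\tau,20\}$ in the number of steps, up to rounding. This factor is close to one for ill-conditioned problems.

We have not determined the exact finite-horizon risk when $q<1$ and noise or errors are present. Our lower bound also concerns general contractions on blocks of large dimension. Better guarantees may be possible in low dimension, or for structured operators such as those arising from ADMM.

## A Utility Analysis of the Iteration

### A.1 Properties of the Recursion

For $\lambda\in[0,1]$, we have $1-\lambda\mu\ge\tau$ and

$$F_\lambda(r)=(1-\lambda\mu)^2r+2(1-\lambda\mu)\lambda\zeta\sqrt r+\lambda^2(\zeta^2+v).$$

Thus $F_\lambda$ is concave and $F_\lambda(r)-\tau^2r$ is nondecreasing. Both properties pass to the minimum $\Phi$. Moreover, $\Phi(r)=r$ for $r\le r_\infty$, and

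$$r_\infty+\tau^2(r-r_\infty)\le\Phi(r)<r\qquad\text{for }r>r_\infty.\tag{6}$$

So $(r_k)$ and $(U_k)$ decrease and stay above $r_\infty$. The decrement $\Lambda(r)=r-\Phi(r)$ is convex, nonnegative and zero at the origin. It is therefore nondecreasing, and it is $(1-\tau^2)$-Lipschitz.

### A.2 Proof of Theorem 1(a)

Let $s=\mathbb E\|u_k-u^*\|^2$ and

$$y=(1-\lambda_k)(u_k-u^*)+\lambda_k(R(u_k)-u^*)+\lambda_ke_k .$$

Minkowski's inequality gives $(\mathbb E\|y\|^2)^{1/2}\le(1-\lambda_k\mu)\sqrt s+\lambda_k\zeta$. The vector $u_{k+1}-u^*$ equals $y+\lambda_k\eta_{k+1}$ on the active blocks and $u_k-u^*$ on the others. By independence of the mask and the noise,

$$\mathbb E\|u_{k+1}-u^*\|^2=(1-q)s+q\big(\mathbb E\|y\|^2+\lambda_k^2v\big)\le(1-q)s+qF_{\lambda_k}(s).$$

The right-hand side is nondecreasing in $s$ and equals $U_{k+1}$ at $s=U_k$. The claim follows by induction. $\square$

### A.3 Proof of Corollary 2

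Put $\tilde U_k=U_k-r_\infty$. Since $\zeta=\mu\sqrt{r_\infty}$, convexity of the square gives

$$\tilde U_{k+1}\le(1-q\mu\lambda)\tilde U_k+q\lambda^2v\qquad\text{for every }\lambda\in[0,1].\tag{7}$$

Taking $\lambda=1$, we obtain

$$\tilde U_k\le(1-q\mu)^k(D-r_\infty)+v\min\{qk,1/\mu\},\tag{8}$$

which implies the first bound.

For the second, let $n=\lceil N/2\rceil$ and $\ell_j=2/(2+q\mu j)$. We claim that $\tilde U_{n+j}\le(1-q\mu)^nD+2v\ell_j/\mu$. The case $j=0$ follows from (8). The induction step follows from (7) with $\lambda=\ell_j$, because $\ell_j(1-q\mu\ell_j/2)\le\ell_{j+1}$. For $j=\lfloor N/2\rfloor$, we have $\ell_j\le4/(q\mu N)$, which proves (4).

Now let $\zeta=0<v$. Then $U_k\to0$, and $\Lambda(r)=\mu^2r^2/(\mu^2r+v)$ for small $r$. Therefore

$$\frac1{U_{k+1}}-\frac1{U_k}=\frac{q\Lambda(U_k)}{U_kU_{k+1}}\longrightarrow\frac{q\mu^2}{v},$$

so $NU_N\to v/(q\mu^2)$. The case $q=1$ gives $nr_n\to v/\mu^2$. The law of large numbers and Fatou's lemma then give $\liminf NL_N\ge v/(q\mu^2)$. We conclude with $L_N\le U_N$, proved next. $\square$

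### A.4 Proof of Theorem 1(c)

Let $n$ have the binomial law with parameters $(N,q)$, so that $L_N=\mathbb Er_n$. By concavity,

$$L_{N+1}=(1-q)L_N+q\,\mathbb E\Phi(r_n)\le(1-q)L_N+q\Phi(L_N).$$

Hence $L_N\le U_N$ by induction. Equality holds if $q=1$, and also if $v=\zeta=0$, since $\Phi$ is then linear.

**Step 1: A comparison principle.** *Let $\bar r\in(r_\infty,D]$ and $\chi\in(0,1)$. If $\Lambda$ is $(1-\chi^2)$-Lipschitz on $[r_\infty,\bar r]$ and $U_k\le\bar r$, then $U_{k+\lceil N/\chi\rceil}\le L_N$.*

We may assume $L_N<\bar r$. On $(r_\infty,\infty)$, define the convex nonincreasing function

$$J(r)=\int_{\min\{r,\bar r\}}^{\bar r}\frac{dx}{\Lambda(x)} .$$

For $r\le\bar r$,

$$J(\Phi(r))-J(r)\le\int_0^{\Lambda(r)}\frac{dt}{\Lambda(r)-(1-\chi^2)t}=\frac{\ln(1/\chi^2)}{1-\chi^2}\le\frac1\chi ,$$

where the last inequality is $x\le\sinh x$ at $x=\ln(1/\chi)$. For $r>\bar r$, the same bound holds because $J(\Phi(r))\le J(\Phi(\bar r))$. Thus $J(r_n)\le n/\chi$, and Jensen's inequality gives $J(L_N)\le qN/\chi$.

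On the other hand, $J(U_{j+1})-J(U_j)\ge q$ for $j\ge k$, since $\Lambda$ is nondecreasing. So $J(U_{k+\lceil N/\chi\rceil})\ge J(L_N)$. The claim follows because $J$ is strictly decreasing on $(r_\infty,\bar r]$.

**Step 2: The factor $1/\tau$.** Apply Step 1 with $\bar r=D$, $\chi=\tau$ and $k=0$.

**Step 3: The factor $20$.** By (6), $L_N-r_\infty\ge(1-q+q\tau^2)^N(D-r_\infty)$. Since $(1-q\mu)^2\le1-q+q\tau^2$, inequality (8) gives

$$U_{2N}\le L_N+2qNv .$$

This settles the case $v=0$. Otherwise, let $\bar r$ be the largest $r\le D$ with $\Lambda(r)\le v/8$. By continuity, $\bar r>r_\infty$. While $U_k>\bar r$, each step decreases $U_k$ by at least $qv/8$. Hence $U_{18N}\le\max\{L_N,\bar r\}$, and we may assume $U_{18N}\le\bar r$.

On the first branch of (3), we have $\Lambda(r)=\varphi(2\sqrt r-\varphi)-v\ge v$. So the second branch applies on $(r_\infty,\bar r]$, where $\Lambda(r)=r\varphi^2/(\varphi^2+v)$. Using $\varphi\le\sqrt r$, we find

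$$\Lambda'(r)=\frac{\varphi^2}{\varphi^2+v}+\frac{\mu\varphi\sqrt r\,v}{(\varphi^2+v)^2}\le\frac{2\varphi\sqrt r}{\varphi^2+v}=2\sqrt{\frac{\Lambda(r)}{\varphi^2+v}}\le\frac34 .$$

Step 1 with $\chi=1/2$ and $k=18N$ gives $U_{20N}\le L_N$. $\square$

## B Construction of the Hard Instance

In this appendix, we fix $N$ and write $\lambda_k=\lambda^*(r_k)$. The numbers

$$\tau_k=\tau+\zeta/\sqrt{r_k}\in[\tau,1)$$

are nondecreasing. The products $\tau_k(1-\tau_k)r_k=(\tau\sqrt{r_k}+\zeta)(\mu\sqrt{r_k}-\zeta)$ are positive and nonincreasing. Let $m$ be the first index $k<N$ at which this product is at most $v$, with $m=N$ if there is none.

For $k<m$, formula (3) gives

$$\lambda_k=1,\qquad r_{k+1}=\tau_k^2r_k+v,\qquad A_k:=r_k-r_{k+1}/\tau_k>0.\tag{9}$$

For $m\le k<N$, it gives, with $\beta_k=v/((1-\tau_k)^2r_k+v)$,

$$r_{k+1}=\beta_kr_k=\beta_k^2r_k+\lambda_k^2v,\qquad\beta_k(1-\tau_k)r_k=\lambda_kv.\tag{10}$$

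### B.1 The Hidden Vectors

Let $H$ be a vector space with basis $w,h_0,\dots,h_{m-1}$, and put $h_m=0$. We define a symmetric bilinear form on $H$ by

$$\langle w,w\rangle=D,\quad\langle w,h_j\rangle=-A_j,\quad\langle h_j,h_j\rangle=2A_j,\quad\langle h_i,h_j\rangle=-\Big(\frac1{\tau_i}-1\Big)A_j\ \ (i<j<m).$$

Let $c_0=1$ and $c_{i+1}=c_i/\tau_i$, and set

$$z_n=\frac1{c_n}\Big(w+\sum_{i<n}c_ih_i\Big)\qquad(0\le n\le m).$$

**Lemma 5.** *The form is positive definite. For $n\le m$, we have $\langle z_n,w\rangle=r_n$ and*

$$\langle z_n,h_j\rangle=\begin{cases}-A_j&\text{if }n\le j<m,\\[3pt]\dfrac1{\tau_j}\Big((1-\tau_j)r_n-v\,\dfrac{c_{j+1}}{c_n}\Big)&\text{if }j<n.\end{cases}\tag{11}$$

*The sequence $(\tau\langle z_m,h_j\rangle)_{0\le j\le m}$ is nonincreasing and takes values in $[0,\mu r_m]$.*

*Proof.* We use the identities

$$c_iA_i=c_ir_i-c_{i+1}r_{i+1},\qquad c_i(1/\tau_i-1)=c_{i+1}-c_i .$$

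Summing the first gives $\langle z_n,w\rangle=r_n$. Summing the second gives the case $j\ge n$ of (11). For $j<n$, we separate the terms before, at and after index $j$:

$$
\begin{aligned}
c_n\langle z_n,h_j\rangle&=-c_jA_j+2c_jA_j-\Big(\frac1{\tau_j}-1\Big)(c_{j+1}r_{j+1}-c_nr_n)\\
&=\frac{c_{j+1}}{\tau_j}\big(\tau_j^2r_j-r_{j+1}\big)+\frac{1-\tau_j}{\tau_j}\,c_nr_n .
\end{aligned}
$$

Together with (9), this proves (11).

The remaining claims are trivial if $m=0$. Otherwise, for $j<m$,

$$(1-\tau_j)r_m\ge(1-\tau_{m-1})(\tau_{m-1}^2r_{m-1}+v)>\tau_{m-1}v+(1-\tau_{m-1})v=v .$$

So $\tau\langle z_m,h_j\rangle$ is the product of $\tau/\tau_j\in(0,1]$ and $(1-\tau_j)r_m-vc_{j+1}/c_m\in(0,\mu r_m]$. Both factors are nonincreasing in $j$. Since $h_m=0$, the last claim follows.

Finally, the vectors $w,c_0h_0,\dots,c_{m-1}h_{m-1}$ sum to $c_mz_m$. The matrix of the form in this basis thus has positive row sums, and its off-diagonal entries are negative. It is strictly diagonally dominant with positive diagonal, hence positive definite. $\square$

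### B.2 A Chain of Clipped Reflections

Fix $\delta>0$. For $j<m$, let $g_j=h_j-h_{j+1}$ and $\hat g_j=g_j/\|g_j\|$. On $H$, define

$$S_j(x)=x+\operatorname{clip}_{[0,\|g_j\|]}\big(-2\langle\hat g_j,x\rangle-2\delta\sqrt D\big)\,\hat g_j ,$$

where $\operatorname{clip}_I$ is the projection onto the interval $I$. Let $S=S_0\circ\dots\circ S_{m-1}$, which is the identity if $m=0$, and let

$$G(x)=\mu w-\tau h_0+\tau\big(S(x)-x\big).$$

For a sequence $\xi_0,\dots,\xi_k$ of scalars or vectors and for $\theta\in[0,1]^k$, we write

$$\xi_\theta=\xi_0+\sum_{j<k}\theta_j(\xi_{j+1}-\xi_j).$$

This operation is linear and preserves constant sequences. For a monotone real sequence, $\xi_\theta$ lies between $\xi_0$ and $\xi_k$.

**Lemma 6.**

*(i) The map $\tau I+G$ is $\tau$-Lipschitz. In particular, $G$ is $2$-Lipschitz.*

*(ii) $\|G(w)-\mu w\|\le2m\delta\sqrt D$.*

*(iii) Let $k\ge0$. If $|\langle\hat g_j,x\rangle|\le\delta\sqrt D$ for all $k\le j<m$, then $G(x)=\mu w-\tau h_\theta$ for some $\theta\in[0,1]^{\min\{k,m\}}$.*

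*Proof.* (i) The map $S_j$ changes only the coordinate along $\hat g_j$, through a continuous piecewise affine function with slopes $\pm1$. Hence $S$ is non-expansive, and $\tau I+G$ differs from $\tau S$ by a constant.

(ii) We have $\|w+h_j\|^2=D$ for all $j\le m$. Subtracting consecutive equalities gives $-2\langle\hat g_j,w+h_{j+1}\rangle=\|g_j\|$. So $S_j(w+h_{j+1})$ is within $2\delta\sqrt D$ of $w+h_j$. By non-expansiveness, $S(w)$ is within $2m\delta\sqrt D$ of $w+h_0$.

(iii) The maps $S_j$ with $j\ge k$ are applied first and leave $x$ unchanged. Each remaining map adds a vector $\theta_jg_j$ with $\theta_j\in[0,1]$. $\square$

### B.3 The Error Rule

Let $X=H\oplus\mathbb R^{2N}$, where the second summand has an orthonormal basis $(\nu_k,\nu_k')_{0\le k<N}$. The vector $\sqrt v\,\nu_k$ will represent the noise in answer $k$, and $\nu_k'$ is auxiliary. Let $X_k=H\oplus\operatorname{span}\{\nu_j,\nu_j':j<k\}$. For $m<k\le N$, put $z_k=(r_k/r_m)z_m$.

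We call $x\in X_k$ a *$k$-certificate* for a subspace $E\subseteq X_k$ if:

- $\|x\|^2=r_k$, and the projection of $x$ onto $H$ is $z_k$;
- $E$ is orthogonal to $x$ and to all $h_j$ with $k\le j<m$.

For example, $w$ is a $0$-certificate for $\{0\}$. Any $k$-certificate satisfies $\langle x,w\rangle=r_k$, and therefore implies

$$\operatorname{dist}(w,E)\ge\sqrt{r_k}.\tag{12}$$

The next lemma shows that a certificate can be maintained whatever value $\theta$ takes.

**Lemma 7.** *Let $k<N$, let $x$ be a $k$-certificate for $E$, and let $\theta\in[0,1]^{\min\{k,m\}}$. There is $\bar e\in X_k$ with $\|\bar e\|\le\zeta$ such that, for*

$$a=\mu w-\tau h_\theta+\bar e+\sqrt v\,\nu_k ,$$

*the space $E+\mathbb Ra$ has a $(k+1)$-certificate $x'$. Both $\bar e$ and $x'$ are continuous functions of $(x,\theta)$.*

*Proof.* Write $\bar a=\mu w-\tau h_\theta+\bar e$. It suffices to find $\bar e$, a vector $y\in X_k$ and a number $t\in[0,1]$ such that:

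1. $y\perp E$, the projection of $y$ onto $H$ is $z_{k+1}$, and $\|y\|^2=r_{k+1}-\lambda_k^2v$;
2. $\bar a\perp h_j$ for $k<j<m$;
3. $\langle y,\bar a\rangle=t\lambda_kv$.

Indeed, we can then take

$$x'=y-\lambda_k\sqrt v\,\big(t\nu_k+\sqrt{1-t^2}\,\nu_k'\big).$$

This vector has the required norm and projection. It is orthogonal to $E$, and $\langle x',a\rangle=t\lambda_kv-t\lambda_kv=0$.

**Case 1: $k<m$.** Take $y=\tau_k(x+h_k)$. It is orthogonal to $E$, and its projection onto $H$ is $\tau_k(z_k+h_k)=z_{k+1}$. By (11), $\|y\|^2=\tau_k^2(r_k-2A_k+2A_k)=r_{k+1}-v$. This gives condition 1.

The numbers $s_i=1-\tau/\tau_i$, for $0\le i\le k$, are nonnegative and nondecreasing. Set $\bar e=-s_\theta y$, so that $\|\bar e\|\le s_k\tau_k\sqrt{r_k}=\zeta$. Then $\bar a=\bar a_\theta$, where

$$\bar a_i=\mu w-\tau h_i-s_iy\qquad(0\le i\le k).$$

For $k<j<m$, formula (11) gives $\langle y,h_j\rangle=-A_j$. Therefore

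$$\langle\bar a_i,h_j\rangle=A_j\Big(-\mu+\tau\Big(\frac1{\tau_i}-1\Big)+s_i\Big)=0,$$

which proves condition 2. Using (11) again,

$$
\langle y,\bar a_i\rangle=\mu r_{k+1}-\frac\tau{\tau_i}\Big((1-\tau_i)r_{k+1}-v\frac{c_{i+1}}{c_{k+1}}\Big)-s_i(r_{k+1}-v)=t_iv,
$$

where

$$t_i=1-\frac\tau{\tau_i}\Big(1-\frac{c_{i+1}}{c_{k+1}}\Big).$$

The two factors $\tau/\tau_i$ and $1-c_{i+1}/c_{k+1}$ lie in $[0,1]$ and are nonincreasing in $i$. So $(t_i)$ is a nondecreasing sequence in $[0,1]$, and condition 3 holds with $t=t_\theta$.

**Case 2: $k\ge m$.** Take $y=\beta_kx$. Condition 1 follows from (10), and condition 2 is empty. By Lemma 5, $\tau\langle z_m,h_\theta\rangle\in[0,\mu r_m]$. Hence

$$\langle x,\mu w-\tau h_\theta\rangle=t\mu r_k\qquad\text{for some }t\in[0,1].$$

Set $\bar e=-t(\tau_k-\tau)x$, which has norm $t\zeta$. By (10), $\langle y,\bar a\rangle=t\beta_k(1-\tau_k)r_k=t\lambda_kv$. $\square$

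## C Lower Bounds for Arbitrary Algorithms

### C.1 Full Evaluations

**Proposition 8.** *Let $B=q=1$ and $p\ge p_0$. There is a distribution over instances, all satisfying $\|e_k\|\le\zeta$ surely, with the following property. For every algorithm, with probability at least $1-\kappa r_N/D$,*

$$\|u_k-u^*\|^2\ge(1-\kappa)^4r_k\qquad\text{for all }0\le k\le N .$$

*Proof.* We first prove a variant in which $\|u^*\|\le(1+\kappa)\sqrt D$, the noise has any total variance $\bar v\ge v$, and the conclusion is $\|u_k-u^*\|\ge(1-\kappa)\sqrt{r_k}$. We rescale at the end. We use Appendix B with

$$\delta=\frac{\kappa\mu}{9N}\sqrt{\frac{r_N}D}.$$

**Step 1: Embedding the construction.** Identify $X$ isometrically with $\mathbb R^d$, where $d=m+1+2N\le4N$. Let $W\in\mathbb R^{p\times d}$ have independent $\mathcal N(0,(1-\delta)/p)$ entries, and let $Z$ be its restriction to $H$. Let $P$ be the projection onto the centered ball of radius $\sqrt D$ in $\mathbb R^p$. Define

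$$R(u)=\tau Pu+Z\,G(Z^\top Pu),\qquad\eta_{k+1}=\sqrt v\,W\nu_k+\xi_k .$$

Here the $\xi_k$ are independent isotropic Gaussian vectors that bring the total variance up to $\bar v$.

The error rule starts from $E_0=\{0\}$ and the certificate $w$. At query $k$, it checks whether $Z^\top Pu_k$ satisfies the hypothesis of Lemma 6(iii). If this check and all earlier ones succeed, it takes $\bar e_k$ and the next certificate from Lemma 7. Otherwise it takes $\bar e_k=0$. In both cases, we set

$$e_k=W\bar e_k,\qquad a_k=G(Z^\top Pu_k)+\bar e_k+\sqrt v\,\nu_k,\qquad E_{k+1}=E_k+\mathbb Ra_k .$$

The answer to query $k$ is then

$$R(u_k)+e_k+\eta_{k+1}=\tau Pu_k+Wa_k+\xi_k.\tag{13}$$

The queries and errors up to index $k$ depend on $W$ only through its restriction to $X_k$. Thus $\eta_{k+1}$ is fresh Gaussian noise, as the model requires.

**Step 2: Checking the instance.** Suppose that $(1-2\delta)I\preceq Z^\top Z\preceq I$. For $u,u'\in\mathbb R^p$, put $s=Pu-Pu'$ and $\Gamma=G(Z^\top Pu)-G(Z^\top Pu')$. Lemma 6(i) gives $2\tau\langle Z^\top s,\Gamma\rangle+\|\Gamma\|^2\le0$. Therefore

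$$\|R(u)-R(u')\|^2\le\tau^2\|s\|^2+2\tau\langle Z^\top s,\Gamma\rangle+\|\Gamma\|^2\le\tau^2\|u-u'\|^2 .$$

The point $\bar u=Zw$ lies in the ball. By Lemma 6(i) and (ii),

$$\|R(\bar u)-\bar u\|\le\|G(Z^\top Zw)-\mu w\|\le(4+2m)\delta\sqrt D\le6N\delta\sqrt D .$$

Since $R$ is a contraction,

$$\|u^*-\bar u\|\le6N\delta\sqrt D/\mu.\tag{14}$$

In particular, $\|u^*\|\le(1+\kappa)\sqrt D$.

To obtain a valid instance for every $Z$, we use $R=0$ and $e_k=0$ when the condition on $Z^\top Z$ fails. We also replace $e_k$ by zero whenever its norm exceeds $\zeta$. Neither change affects the run on the event

$$\Omega_1=\{(1-2\delta)I\preceq W^\top W\preceq I\}.$$

It therefore suffices to analyze the unmodified process of Step 1. Since $\mathbb E\|W^\top W-(1-\delta)I\|_F^2\le d(d+1)/p$, Markov's inequality gives

$$\mathbb P(\Omega_1^c)\le20N^2/(p\delta^2).$$

**Step 3: Queries stay close to the span of the answers.** Let $f_k=W^\top Pu_k$. We condition on the seed of the algorithm and on all the $\xi_k$, and reveal in order

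$$f_0,\ Wa_0,\ f_1,\ Wa_1,\ \dots$$

Each item is a linear function of $W$ whose coefficients are determined by the earlier items. Indeed, $a_k$ is a function of $f_0,\dots,f_k$, and by (13), $u_{k+1}$ is a function of $Wa_0,\dots,Wa_k$. Orthogonal components of an isotropic Gaussian vector are independent. By induction, given the items revealed so far, the component of $W$ orthogonal to all the revealed functionals is still centered isotropic Gaussian with the original variance.

Let $o_0,\dots,o_N$ be the Gram–Schmidt orthonormalization of $Pu_0,\dots,Pu_N$, with $o_j=0$ when $Pu_j$ adds no new direction. Let $\Pi_j$ be the projection of $X$ onto $E_j^\perp$. Both $o_j$ and $\Pi_j$ are determined before $f_j$ is revealed.

The functionals revealed before $f_j$ correspond to matrices of the form $(Pu_i)x^\top$ or $u\,a_i^\top$, with $i<j$, $x\in X$ and $u\in\mathbb R^p$. For $x'\perp E_j$, the matrix $o_jx'^\top$ is Frobenius-orthogonal to all of them. Consequently,

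$$\mathbb E\|\Pi_jW^\top o_j\|^2\le d/p .$$

We expand $Pu_k$ along $o_0,\dots,o_k$ and use $E_j\subseteq E_k$. The Cauchy–Schwarz inequality gives, for every $k\le N$,

$$\operatorname{dist}(f_k,E_k)^2\le D\sum_{j=0}^N\|\Pi_jW^\top o_j\|^2 .$$

Let $\Omega_2$ be the event that $\operatorname{dist}(f_k,E_k)\le\delta\sqrt D$ for all $k\le N$. By Markov's inequality,

$$\mathbb P(\Omega_2^c)\le(N+1)d/(p\delta^2)\le8N^2/(p\delta^2).$$

**Step 4: Bounding the error.** We work on $\Omega_1\cap\Omega_2$. If $E_k$ has a $k$-certificate, then $\hat g_j\perp E_k$ for $k\le j<m$, and so

$$|\langle\hat g_j,Z^\top Pu_k\rangle|=|\langle\hat g_j,f_k\rangle|\le\delta\sqrt D .$$

The check at query $k$ thus succeeds. By induction, every $E_k$ has a $k$-certificate. Using (12), we obtain

$$\|u_k-\bar u\|\ge\|Pu_k-Ww\|\ge\|f_k-W^\top Ww\|\ge\|f_k-w\|-2\delta\sqrt D\ge\sqrt{r_k}-3\delta\sqrt D .$$

Combining this with (14) gives

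$$\|u_k-u^*\|\ge\sqrt{r_k}-9N\delta\sqrt D/\mu=\sqrt{r_k}-\kappa\sqrt{r_N}\ge(1-\kappa)\sqrt{r_k}.$$

For $p\ge p_0$, the probability of failure is at most

$$\frac{28N^2}{p\delta^2}=\frac{2268\,N^4D}{p\,\kappa^2\mu^2r_N}\le\frac{\kappa r_N}D .$$

**Step 5: Rescaling.** Let $\gamma=1-\kappa$. We apply the variant to the parameters $(\gamma^2D,\gamma^2v,\gamma\zeta)$, with $\bar v=v$. Every $r_k$ is multiplied by $\gamma^2$, so $r_N/D$ and $p_0$ are unchanged. We get $\|u^*\|\le(1-\kappa^2)\sqrt D$ and $\|u_k-u^*\|\ge(1-\kappa)^2\sqrt{r_k}$, as required. $\square$

### C.2 Proofs of Theorem 1(b) and Theorem 3

Let $\pi_b=p_b/p$. For each block $b$, we independently draw an instance from Proposition 8 with parameters $(\pi_bD,\pi_bv,\sqrt{\pi_b}\,\zeta)$. The recursion for this block is $(\pi_br_k)$, and its noise has variance $\sigma^2$ per coordinate.

Let $R$ act separately on the blocks. It is a $\tau$-contraction with $\|u^*\|^2\le D$. In each round, the error rule of block $b$ computes its error for the query $u_{k,b}$, and updates its state only if the block turns out to be active. Thus $e_k$ does not depend on the current mask or noise, and $\|e_k\|\le\zeta$.

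Fix an algorithm and a block $b$. List the vectors $u_{k,b}$ from the $n_b$ rounds in which $b$ is active, then $u_{N,b}$, and pad the list with zeros to length $N+1$. This list is produced by an algorithm for the single block $b$. That algorithm uses its seed to simulate the other blocks and the masks until the next activation of $b$, or until the end of the run. This holds whether the masks are random or chosen adaptively.

The output $u_{N,b}$ has index $n_b$ in the list. Proposition 8 covers all indices simultaneously, so outside an event of probability at most $\kappa r_N/D$,

$$\|u_{N,b}-u_b^*\|^2\ge(1-\kappa)^4\pi_br_{n_b}.$$

Since $r_N\le r_{n_b}\le D$, taking expectations and summing over the blocks gives

$$\mathbb E\|u_N-u^*\|^2\ge(1-\kappa)^4\sum_b\pi_b\big(\mathbb Er_{n_b}-\kappa r_N\big)\ge(1-\kappa)^5\sum_b\pi_b\,\mathbb Er_{n_b}.\tag{15}$$

The left-hand side is an average over instances, so it is at most the risk of the algorithm.

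With random masks, each $n_b$ is binomial with parameters $(N,q)$. The last sum in (15) equals $L_N$, which proves Theorem 1(b).

For Theorem 3, the differences $r_n-r_{n+1}=\Lambda(r_n)$ are nonincreasing. Hence $r_n\ge r_K-\Lambda(r_K)(n-K)$ for all $n$. Since $\sum_b\pi_b\,\mathbb En_b\le K$, the last sum in (15) is at least $r_K$. $\square$
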